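\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Simpler Complexity Proofs for Parametric Optimization\\ via Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two principal theorems of Liu and Grigas on approximating the solution path of a convex parametric problem. These are the $\mathcal{O}(1/\epsilon)$ bound for the semi-implicit Euler method and the $\mathcal{O}(1/\sqrt{\epsilon})$ bound for the trapezoid method. We keep the algorithms, the assumptions, and all constants, and we correct one misprint in the second statement. For the Euler method, one expansion of the gradient controls the grid points and the interpolated points together. For the trapezoid method, a quadrature formula replaces the term-by-term cancellation of third derivatives. Each proof also improves one term of the original iteration bound.
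\end{abstract}

\section{Introduction}

Choosing a regularization weight, or trading off two objectives, calls for the minimizers of a whole family of problems. We consider the family
\begin{equation*}
P(\lambda):\quad \min_{x\in\R^p}\ \{F_\lambda(x):=f(x)+\lambda\,\Omega(x)\},\qquad \lambda\in\Lambda:=[\lmin,\lmax],
\end{equation*}
where $0<\lmin<\lmax$. The functions $f$ and $\Omega$ are twice differentiable and strongly convex with moduli $\mu\ge0$ and $\sigma>0$, respectively. A map $\hat x:\Lambda\to\R^p$ is an \emph{$\epsilon$-accurate solution path} if $\nm{\nabla F_\lambda(\hat x(\lambda))}\le\epsilon$ for every $\lambda\in\Lambda$.

\citet{LG} compute such paths by discretizing an ordinary differential equation and interpolating linearly. Their main result \cite[Theorem~3.3]{LG} is an explicit $\mathcal{O}(1/\epsilon)$ iteration bound for a semi-implicit Euler method. Under additional smoothness they obtain $\mathcal{O}(1/\sqrt\epsilon)$ for a trapezoid method \cite[Theorem~4.2]{LG}. We give simpler proofs of both theorems, using no external result other than Taylor's inequalities.

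\subsection{Contributions}

Our first contribution concerns the Euler method. The original proof passes through five intermediate statements \cite[3.6--3.10]{LG}. It bounds the errors at the grid points by a weighted telescoping sum, and then proves a separate interpolation theorem from chord estimates for $\nabla f$ and $\lambda\nabla\Omega$. We instead expand the gradient once, at an arbitrary point of an interpolation segment. The Taylor remainder anywhere on the segment is paid for by the decrease of $f$ over that step. The theorem then follows from the single inequality \eqref{eq:key}, and the interpolation theorem and the weights are not needed.

Our second contribution concerns the trapezoid method. The original local analysis \cite[Appendix~A.2]{LG} expands $\nabla f$ and $\nabla\Omega$ separately and regroups more than twenty labelled terms into nine remainders. We freeze $\lambda$ at its new value and use a formula for the gradient that contains the same two Hessian-vector products as the algorithm (Lemma~\ref{lem:quad}). Substituting the two linear systems gives the local error directly, with no third derivatives to cancel. We also show that the trapezoid iterates stay in the level set on which the gradients are bounded. The original argument uses this fact without verifying it.

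\subsection{Related Literature}

\paragraph{Other path methods and comparison of results.}
\citet{Rosset} follows the path by Newton steps, and \citet{Ndiaye} study grid search. \citet{ZL} treat $\ell_2$ regularization through a differential equation and, like \cite{LG}, analyze grid errors and interpolation separately. \citet{DGG} fit the path in a basis of functions by stochastic gradient descent. These works concern other algorithms or settings, and we know of no proof of the two theorems other than those in \cite{LG}. From \cite{LG} we retain the comparison of the new gradient with a multiple of the old one, the descent calculation for the Euler step, and the way of bounding the first trapezoid stage. All three are proved again below.

\paragraph{Related work on numerical differential equations.}
The trapezoid scheme is a variant of Heun's method. Viewing that method as trapezoidal quadrature with a predicted endpoint is classical (see, e.g., \citet{Gautschi}), and Lemma~\ref{lem:quad} adapts this view to the gradient. Our level-set argument writes a Heun step as a convex combination of Euler steps. This idea is due to \citet{SO}; see also \citet{GST}.

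\subsection{Organization}

Section~\ref{sec:ode} recalls the differential equation and the standing assumption. Section~\ref{sec:euler} treats the Euler method, and Section~\ref{sec:trap} treats the trapezoid method.

\subsection{Notation}

We write $\nm{\cdot}$ for the Euclidean norm and for the induced norms of matrices and multilinear forms. Throughout,
\[
T:=\log\frac{\lmax}{\lmin},\qquad \tilde\mu:=\mu+\lmin\sigma,\qquad
\tau:=\max\Big\{\frac{1+\lmin}{\mu+\lmin\sigma},\ \frac{1+\lmax}{\mu+\lmax\sigma}\Big\}.
\]
Both methods generate points $(x_k,\lambda_k)$, $k=0,\dots,K$, with $\lambda_0=\lmax$ and $\lambda_K=\lmin$. Both return the piecewise linear path $\hat x$ with $\hat x(\lambda_k)=x_k$. We put $r_k:=\nm{\nabla F_{\lambda_k}(x_k)}$.

\section{Ordinary Differential Equation and Basic Estimates}\label{sec:ode}

The system discretized in \cite{LG} is
\[
\frac{d\lambda}{dt}=-\lambda,\qquad \frac{dx}{dt}=v(x,\lambda):=-\nabla^2F_\lambda(x)^{-1}\nabla f(x).
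\]
Along any trajectory, $\frac{d}{dt}\nabla F_\lambda(x)=-\nabla F_\lambda(x)$, so the gradient shrinks in proportion to $\lambda$. In discrete time, the role of this relation is played by the identity
\begin{equation}\label{eq:affine}
F_{(1-\theta)\lambda}=(1-\theta)F_\lambda+\theta f .
\end{equation}
We work under the hypotheses of \cite[Assumption~3.2]{LG}.

\begin{assumption}\label{as:1}
The maps $\nabla f$, $\nabla\Omega$, $\nabla^2f$, and $\nabla^2\Omega$ are $L$-Lipschitz, and $f^*:=\min_xf(x)$ is finite. There is $G>0$ such that $\nm{\nabla f(x)}\le G$ and $\nm{\nabla\Omega(x)}\le G$ whenever $f(x)\le f(x_0)$.
\end{assumption}

The ratio $(1+\lambda)/(\mu+\lambda\sigma)$ is monotone in $\lambda$, and $\mu,\sigma\le L$. Hence
\begin{equation}\label{eq:tau}
\nabla^2F_\lambda(x)\succeq(\mu+\lambda\sigma)I\succeq\frac{1+\lambda}{\tau}I\quad\text{for }\lambda\in\Lambda,\qquad\text{and}\qquad \tau L\ge1 .
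\end{equation}
Taylor's inequalities for a Lipschitz Hessian (see, e.g., \cite[Lemma~1]{NP}) give, for all $x,u\in\R^p$ and $\lambda\ge0$,
\begin{gather}
\nm{\nabla F_\lambda(x+u)-\nabla F_\lambda(x)-\nabla^2F_\lambda(x)u}\le\tfrac L2(1+\lambda)\nm u^2,\label{eq:tg}\\
f(x+u)\le f(x)+\nabla f(x)^\top u+\tfrac12u^\top\nabla^2f(x)u+\tfrac L6\nm u^3.\label{eq:tf}
\end{gather}

\section{Euler Discretization and Complexity Analysis}\label{sec:euler}

The \emph{Euler method} takes $h:=1-(\lmin/\lmax)^{1/K}$ and performs the updates
\begin{equation}\label{eq:euler}
\lambda_{k+1}=(1-h)\lambda_k,\qquad x_{k+1}=x_k+h\,v(x_k,\lambda_{k+1}).
\end{equation}

\begin{theorem}[{\cite[Theorem~3.3]{LG}}]\label{thm:euler}
Under Assumption~\ref{as:1}, let $\epsilon>0$ and $\nm{\nabla F_{\lmax}(x_0)}\le\epsilon/4$. The Euler method produces an $\epsilon$-accurate solution path for every integer
\begin{equation}\label{eq:KE}
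K\ge\max\Big\{2T,\ \frac{\sqrt{LG}\,\tau T}{\sqrt3},\ \frac{4(f(x_0)-f^*)\tau LT}{\epsilon},\ \frac{2\sqrt L(\tau G+1)T}{\sqrt\epsilon}\Big\}.
\end{equation}
\end{theorem}

\subsection{The Gradient along a Segment}

The following lemma holds for an arbitrary step $u$. The Euler step is the one for which $w=0$.

\begin{lemma}\label{lem:seg}
Under Assumption~\ref{as:1}, let $x,u\in\R^p$, $\lambda>0$, $0<\theta\le\frac12$, and $\lambda_+:=(1-\theta)\lambda$. Put
\[
\phi(s):=\nabla F_{(1-s\theta)\lambda}(x+su),\qquad w:=\nabla^2F_{\lambda_+}(x)u+\theta\nabla f(x).
\]
Then, for $0\le s\le1$,
\[
\nm{\phi(s)-(1-s\theta)\phi(0)-sw}\le\tfrac L2(1+\lambda_+)\nm u^2+s(1-s)\theta\lambda L\nm u .
\]
\end{lemma}

\begin{proof}
Let $\nu:=(1-s\theta)\lambda=\lambda_++(1-s)\theta\lambda$. By \eqref{eq:affine},
\[
\nabla F_\nu(x)+s\nabla^2F_\nu(x)u=(1-s\theta)\phi(0)+sw+s(1-s)\theta\lambda\nabla^2\Omega(x)u .
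\]
By \eqref{eq:tg}, the left side is within $\frac L2s^2(1+\nu)\nm u^2$ of $\phi(s)$. Since $s(1-s\theta)$ increases on $[0,1]$, we have $s\nu\le\lambda_+$, and so $s^2(1+\nu)\le1+\lambda_+$.
\end{proof}

\subsection{Computational Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Since $h=1-e^{-T/K}\le T/K$, the first two terms of \eqref{eq:KE} give $h\le\frac12$ and $h^2\tau^2LG\le3$. Suppose that $f(x_k)\le f(x_0)$, and put
\[
u:=x_{k+1}-x_k,\qquad H:=\nabla^2F_{\lambda_{k+1}}(x_k),\qquad m:=(1+\lambda_{k+1})/\tau .
\]
Then $Hu=-h\nabla f(x_k)$ and $H\succeq mI$, so $(1+\lambda_{k+1})\nm u\le h\tau G$. In particular, $\lambda_k\nm u\le2h\tau G$ and $L\nm u\le3/(h\tau)\le3m/h$. As $\nabla^2f(x_k)\preceq H$, inequality \eqref{eq:tf} gives
\[
f(x_k)-f(x_{k+1})\ge\Big(\frac1h-\frac12\Big)u^\top Hu-\frac{m}{2h}\nm u^2\ge\frac{m}{4h}\nm u^2=\frac{(1+\lambda_{k+1})\nm u^2}{4h\tau}.
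\]
Thus $f(x_{k+1})\le f(x_0)$, and by induction these estimates hold for every $k<K$.

Insert them into Lemma~\ref{lem:seg} at $(x_k,\lambda_k)$, with $\theta=h$ and $w=0$. For $\lambda=(1-sh)\lambda_k$ and $0\le s\le1$, we obtain
\begin{equation}\label{eq:key}
\nm{\nabla F_\lambda(\hat x(\lambda))}\le r_k+2h\tau L\big(f(x_k)-f(x_{k+1})\big)+2s(1-s)h^2\tau LG .
\end{equation}
At $s=1$, this says that $r_k+2h\tau Lf(x_k)$ is nonincreasing in $k$. Bounding that quantity in \eqref{eq:key} by its initial value yields
\begin{equation}\label{eq:uniform}
\sup_{\lambda\in\Lambda}\nm{\nabla F_\lambda(\hat x(\lambda))}\le r_0+2h\tau L\big(f(x_0)-f^*\big)+\tfrac12h^2\tau LG .
\end{equation}
By the hypothesis on $x_0$ and the last two terms of \eqref{eq:KE}, the three summands are at most $\epsilon/4$, $\epsilon/2$, and $\epsilon/4$.
\end{proof}

\begin{remark}
By \eqref{eq:uniform}, the last term of \eqref{eq:KE} can be replaced by the smaller quantity $T\sqrt{2\tau LG/\epsilon}$. Its dependence on $\tau G$ is then a square root instead of linear.
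\end{remark}

\section{Two-Stage Discretization and Complexity Analysis}\label{sec:trap}

The \emph{trapezoid method} takes $h:=1-\sqrt{2(\lmin/\lmax)^{1/K}-1}$, so that $\theta:=h-h^2/2=1-e^{-T/K}$. Its updates are
\begin{equation}\label{eq:trap}
\begin{aligned}
a&=h\,v(x_k,\lambda_k), &\qquad b&=h\,v\big(x_k+a,\,(1-h+h^2)\lambda_k\big),\\
x_{k+1}&=x_k+\tfrac12(a+b), & \lambda_{k+1}&=(1-\theta)\lambda_k .
\end{aligned}
\end{equation}

\begin{assumption}\label{as:2}
Assumption~\ref{as:1} holds, $\sigma\ge1$, and the third derivatives $D^3f$ and $D^3\Omega$ are $L$-Lipschitz.
\end{assumption}

\begin{theorem}[{\cite[Theorem~4.2]{LG}}]\label{thm:trap}
Under Assumption~\ref{as:2}, let $\epsilon>0$ and $\nm{\nabla F_{\lmax}(x_0)}\le\epsilon/2\le\tilde\mu$, and put $\tilde T:=1.1\,T$. The trapezoid method produces an $\epsilon$-accurate solution path for every integer
\begin{equation}\label{eq:Ktr}
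K\ge\max\Big\{10\tilde T,\ \frac{8L(1+G)\tilde T}{\tilde\mu},\ \frac{6L^{1/2}(1+G)^{3/2}\tilde T}{\epsilon^{1/2}},\ \frac{5\tau^{2/3}L(1+G)^{4/3}\tilde T}{\epsilon^{1/3}}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite{LG}, the condition on $x_0$ is printed with $\lmin$, although the proof there uses $\lmax$. The correction is necessary because $\hat x(\lmax)=x_0$. For instance, if $f(x)=\frac12(x-1)^2$, $\Omega(x)=\frac12x^2$, $\Lambda=[1,3]$, and $x_0=\frac12$, then $\nabla F_{\lmin}(x_0)=0$ but $\nabla F_{\lmax}(x_0)=1$.
\end{remark}

\subsection{The Trapezoid Update Scheme}

The second-order accuracy comes from the following formula, in which $a$ and $b$ are arbitrary.

\begin{lemma}\label{lem:quad}
Let $\nabla^2F$ and $D^3F$ be $M$-Lipschitz. For all $x,a,b\in\R^p$,
\[
\nabla F\big(x+\tfrac12(a+b)\big)=\nabla F(x)+\tfrac12\nabla^2F(x)a+\tfrac12\nabla^2F(x+a)b+E,
\]
where $\nm E\le\frac M{12}\nm a^3+\frac M8\nm{b-a}^2$.
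\end{lemma}

\begin{proof}
Let $y:=x+a$, and define $E_1$ and $E_2$ by
\begin{align*}
\nabla F(y)&=\nabla F(x)+\tfrac12\nabla^2F(x)a+\tfrac12\nabla^2F(y)a+E_1,\\
\nabla F\big(y+\tfrac12(b-a)\big)&=\nabla F(y)+\tfrac12\nabla^2F(y)(b-a)+E_2 .
\end{align*}
Adding the two lines gives the formula with $E=E_1+E_2$. Taylor's inequality gives $\nm{E_2}\le\frac M8\nm{b-a}^2$. For $\psi(s):=\nabla F(x+sa)$, integration by parts gives $E_1=\int_0^1(\frac12-s)\big(\psi''(s)-\psi''(\frac12)\big)\,ds$. Since $\psi''$ is $M\nm a^3$-Lipschitz, $\nm{E_1}\le\frac M{12}\nm a^3$.
\end{proof}

We now apply the formula to one step of the method. Put
\[
\alpha:=2h(1+G),\qquad \beta:=\tau L\alpha^2 .
\]
Note that $h\le\alpha/2$, and that $h^2\le\beta/4$ because $\tau L\ge1$.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:2}, let $0<h\le\min\{\frac1{10},\tilde\mu/L\}$ and $k<K$. If $f(x_k)\le f(x_0)$ and $r_k\le\tilde\mu$, then
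\begin{enumerate}
\item[(i)] $f(x_{k+1})\le f(x_k)$;
\item[(ii)] the stages in \eqref{eq:trap} satisfy $(1+\lambda_k)\nm a\le\alpha$ and $(1+\lambda_k)\nm{b-a}\le\beta$;
\item[(iii)] $r_{k+1}\le(1-\theta)r_k+\frac L4(\alpha^3+\beta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x,\lambda,x_+,\lambda_+$ for $x_k,\lambda_k,x_{k+1},\lambda_{k+1}$. Let $y:=x+a$ and $\lambda':=(1-h+h^2)\lambda\in[\lambda_+,\lambda]$. The stages solve
\begin{equation}\label{eq:stages}
\nabla^2F_\lambda(x)a=-h\nabla f(x),\qquad \nabla^2F_{\lambda'}(y)b=-h\nabla f(y).
\end{equation}

(i) By \eqref{eq:stages}, $\nabla f(x)^\top a\le-(\tilde\mu/h)\nm a^2\le-L\nm a^2$. Since $\nabla f$ is $L$-Lipschitz, $f(y)\le f(x)$. In the same way, $f(y+b)\le f(y)$. The point $x_+$ is the midpoint of $x$ and $y+b$, so $f(x_+)\le f(x)$ by convexity.

(ii) We have $\nabla^2F_\lambda(x)\succeq\max\{\lambda,\tilde\mu\}I$ because $\sigma\ge1$. The bounds $\nm{\nabla f(x)}\le G$ and $\nm{\nabla f(x)}\le r_k+\lambda G$ therefore give $\lambda\nm a\le hG$ and $\nm a\le h(1+G)$, respectively. Hence $(1+\lambda)\nm a\le\alpha$ and $h+\nm a\le\alpha$. Subtracting the equations in \eqref{eq:stages} gives
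\[
\nabla^2F_{\lambda'}(y)(b-a)=h\big(\nabla f(x)-\nabla f(y)\big)+\big(\nabla^2F_\lambda(x)-\nabla^2F_{\lambda'}(y)\big)a .
\]
Since $\lambda-\lambda'\le h\lambda'$, the right side has norm at most $L(1+\lambda')(h+\nm a)\nm a$. By \eqref{eq:tau}, $\nm{b-a}\le\tau L\alpha\nm a$, which proves (ii).

(iii) By \eqref{eq:affine} and \eqref{eq:stages},
\begin{align*}
\nabla F_{\lambda_+}(x)&=(1-\theta)\nabla F_\lambda(x)+\theta\nabla f(x),\\
\nabla^2F_{\lambda_+}(x)a&=-h\nabla f(x)-\theta\lambda\nabla^2\Omega(x)a,\\
\nabla^2F_{\lambda_+}(y)b&=-h\nabla f(y)-\tfrac{h^2}2\lambda\nabla^2\Omega(y)b .
\end{align*}
Substitute these into Lemma~\ref{lem:quad}, with $F=F_{\lambda_+}$ and $M=L(1+\lambda)$. Using $\theta=h-h^2/2$ and $h\nabla f(x)+\lambda\nabla^2\Omega(x)a=-\nabla^2f(x)a$, we get
\begin{align*}
\nabla F_{\lambda_+}(x_+)=(1-\theta)\nabla F_\lambda(x)&-\tfrac h2\big[\nabla f(y)-\nabla f(x)-\nabla^2f(x)a\big]\\
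&+\tfrac{h^2}4\lambda\big[\nabla^2\Omega(x)a-\nabla^2\Omega(y)b\big]+E .
\end{align*}
The two brackets have norms at most $\frac L2\nm a^2$ and $L\nm a^2+L\nm{b-a}$. Therefore, by (ii),
\begin{align*}
r_{k+1}-(1-\theta)r_k&\le\tfrac{hL}4(1+h\lambda)\nm a^2+\tfrac{h^2L}4\lambda\nm{b-a}+\nm E\\
&\le L\Big(\frac{h\alpha^2}4+\frac{h^2\beta}4+\frac{\alpha^3}{12}+\frac{\beta^2}8\Big)\le\frac L4(\alpha^3+\beta^2).\qedhere
\end{align*}
\end{proof}

\subsection{Computational Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Since $K\ge11T$, we have $2e^{-T/K}-1\ge\frac9{11}>0.81$. Thus $h$ is well defined, $0<h<\frac1{10}$, and $h\le1.1\,\theta\le\tilde T/K$. The last three terms of \eqref{eq:Ktr} give
\[
hL\le\tilde\mu,\qquad h^2L(1+G)^3\le\epsilon/36,\qquad h^3\tau^2L^3(1+G)^4\le\epsilon/125,
\]
and consequently
\begin{equation}\label{eq:budget}
L\alpha^2\le\epsilon/9,\qquad L\alpha^3\le2h\epsilon/9,\qquad L\beta^2\le h\epsilon/7 .
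\end{equation}
In particular, $\frac L4(\alpha^3+\beta^2)\le h\epsilon/4\le\theta\epsilon/2$. By Lemma~\ref{lem:step} and induction, $f(x_k)\le f(x_0)$ and $r_k\le\epsilon/2\le\tilde\mu$ for all $k\le K$.

For the points between $\lambda_{k+1}$ and $\lambda_k$, use Lemma~\ref{lem:seg} at $(x_k,\lambda_k)$ with $u=a+\frac12(b-a)$. By Lemma~\ref{lem:step}(ii), $(1+\lambda_k)\nm u\le\gamma:=\alpha+\beta/2$, and also $\theta\le h\le\gamma/2$. Subtracting $s$ times the expansion at $1$ from the expansion at $s$ eliminates $w$. Together with \eqref{eq:budget}, this gives
\[
\nm{\phi(s)-(1-s)\phi(0)-s\phi(1)}\le L\gamma^2+\tfrac14\theta L\gamma\le\tfrac98L\gamma^2\le\tfrac94L\alpha^2+\tfrac9{16}L\beta^2\le\frac\epsilon2 .
\]
Since $\nm{\phi(0)}=r_k$ and $\nm{\phi(1)}=r_{k+1}$ are at most $\epsilon/2$, we conclude that $\nm{\phi(s)}\le\epsilon$ for $0\le s\le1$.
\end{proof}

\begin{remark}
The second term of \eqref{eq:Ktr} was used only to ensure $hL\le\tilde\mu$. It can be replaced by $L\tilde T/\tilde\mu$, which does not involve $G$.
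\end{remark}

\section{Conclusion}

We proved the Euler and trapezoid guarantees of \cite{LG} with their original constants. The first follows from one expansion of the gradient along an interpolation segment and the decrease of $f$. The second follows from the same expansion and a quadrature formula matched to the two stages. We have not revisited the inexact and conjugate gradient variants in \cite[Section~5]{LG}.

\begin{thebibliography}{9}
\small

\bibitem[Dong et~al.(2025)]{DGG}
Q.~Dong, P.~Grigas, and V.~Gupta.
Beyond discretization: Learning the optimal solution path.
In \emph{Proceedings of AISTATS}, PMLR 258, 2025. arXiv:2410.14885.

\bibitem[Gautschi(2012)]{Gautschi}
W.~Gautschi.
\emph{Numerical Analysis}. Birkh\"auser, second edition, 2012.

\bibitem[Gottlieb et~al.(2001)]{GST}
S.~Gottlieb, C.-W. Shu, and E.~Tadmor.
Strong stability-preserving high-order time discretization methods.
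\emph{SIAM Review}, 43(1):89--112, 2001.

\bibitem[Liu and Grigas(2023)]{LG}
H.~Liu and P.~Grigas.
New methods for parametric optimization via differential equations.
arXiv:2306.08812, 2023.

\bibitem[Ndiaye et~al.(2019)]{Ndiaye}
E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon, and I.~Takeuchi.
Safe grid search with optimal complexity.
In \emph{Proceedings of ICML}, PMLR 97, 2019.

\bibitem[Nesterov and Polyak(2006)]{NP}
Y.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
\emph{Mathematical Programming}, 108(1):177--205, 2006.

\bibitem[Rosset(2004)]{Rosset}
S.~Rosset.
Following curved regularized optimization solution paths.
In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem[Shu and Osher(1988)]{SO}
C.-W. Shu and S.~Osher.
Efficient implementation of essentially non-oscillatory shock-capturing schemes.
\emph{Journal of Computational Physics}, 77(2):439--471, 1988.

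\bibitem[Zhu and Liu(2021)]{ZL}
Y.~Zhu and R.~Liu.
An algorithmic view of $\ell_2$ regularization and some path-following algorithms.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2107.03322.

\end{thebibliography}

\end{document}
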